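\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

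\title{\textbf{Task-Driven Kernels of Deep Nonlinear Networks:\\ Global Optimality and Deep Neural Collapse}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Free-feature models predict that training with weight decay compresses the last-layer kernel onto the labels, but they do so by deleting the network that produces the features. We determine what the network itself learns. We study wide fully connected $\tanh$ networks with any number $L\ge2$ of hidden layers in the feature-learning (maximal update) scaling. All layers are trained from Gaussian initialization by noisy gradient flow with weight decay, on an arbitrary finite set of pairwise non-parallel inputs.

First, outside a set of times whose total length is bounded independently of the width, the kernels of all layers are close to a solution of a closed system of steady-state equations. Second, although the problem is not convex, every solution of that system is nearly globally optimal. If $\mu$ denotes the temperature and the hidden-layer weight decay, it attains the optimum of the free-feature model with features in $[-1,1]$ up to $\mu\,\mathrm{polylog}(1/\mu)$, for every smooth convex loss.

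Third, we identify the representations as $\mu\to0$. For $C$ classes of arbitrary proportions, the last kernel is compressed to rank at most $C$. For balanced classes, every hidden layer after the first converges to an orthogonal frame under the squared loss, and to a simplex equiangular tight frame under cross-entropy with $C$ even. The exponents are sharp: within-class variability is $\mu^{2+o(1)}$ in the last layer, $(\log\frac1\mu)^{-4+o(1)}$ in the layer below, $(\log\log\frac1\mu)^{-4+o(1)}$ in the next, and so on. This proves deep neural collapse for end-to-end training, with no separability assumption on the data.
\end{abstract}

\section{Introduction}

A trained classifier maps the samples of each class to nearly the same last-layer feature and arranges the classes symmetrically. This is \emph{neural collapse} \cite{papyan}. A weaker form is observed in earlier layers and is called \emph{deep neural collapse} \cite{hesu,rangamani}. Most explanations treat the features as free variables \cite{mixon,fang}. Li and Huang \cite{lihuang} give a kernel version of this argument: with $C$ outputs and weight decay, the free-feature kernel has rank at most $C$ at every steady state. They observe that an actual architecture could stall before reaching such a state, and they ask how compression cascades through several layers. Both questions concern the part of the network that the free-feature model removes.

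Existing answers are partial. In deep free-feature ReLU models, collapse is optimal for two classes \cite{suk23} but not for many \cite{suk24}. For networks that see the data, approximate collapse has been proved at global minimizers of very deep normalized residual networks \cite{suk25}, and for gradient training when the network ends in two or more linear layers \cite{jacot,wu}. In the feature-learning limit with one hidden layer, noisy gradient descent reaches a near-global optimum because the problem is convex in the law of the neurons \cite{mei}. That convexity is lost at greater depth in the maximal update parameterization \cite{yanghu}. There, dynamical mean-field theory describes finite times \cite{bordelon}, and Chen et al.\ \cite{chen} prove optimality provided that the weights stop moving. Tsipory et al.\ \cite{tsipory} bound the loss of Langevin training in the standard parameterization, but a small loss does not identify the representation. Statistical mechanics supplies equations for the kernels of the Gibbs measure \cite{dkm,fischer,lauditi} and predicts discrete neural codes in sigmoidal networks \cite{meegen}. These calculations send time to infinity before the width, so they leave open what training reaches in a time that does not grow with the width.

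We answer both questions of \cite{lihuang} for $\tanh$ networks, in two steps.

\textbf{1. From training to steady states.}
We do not prove that the dynamics mix. We use only that their entropy dissipation is small at most times, an idea familiar from hydrodynamic limits \cite{gpv} and from non-log-concave sampling \cite{bala,liu}. Testing this property against vector fields that move the neurons without changing the outputs gives closed equations for all the kernels.

\textbf{2. From steady states to geometry.}
The equations may have several solutions, so we analyze all of them. The key estimate is that a layer driven with strength $\Lambda$ passes only $O(\log^2\Lambda)$ to the layer below. This excludes stagnation, and it separates the layers into scales that can be solved one at a time.

\textbf{Contributions.}
\begin{itemize}
\item \textbf{Kernel equations in width-independent time.} Training brings all kernels close to a solution of the saddle-point equations of Lauditi, Bordelon and Pehlevan \cite{lauditi} (Theorem~\ref{thm:dynamics}).
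\item \textbf{Global optimality.} Every solution attains the free-feature optimum up to $\mu\,\mathrm{polylog}(1/\mu)$ (Theorem~\ref{thm:optimal}). The free-feature model is therefore a consequence of training in this setting.
\item \textbf{Rank compression.} For any class proportions, the last kernel approaches rank at most $C$, at a rate with sharp exponent (Theorem~\ref{thm:last}).
\item \textbf{Deep neural collapse.} For balanced classes, the collapsed geometry spreads to every hidden layer after the first, with one more logarithm in the rate at each layer (Theorem~\ref{thm:deep}). To our knowledge, no earlier result derives collapse across the nonlinear layers of a multiclass network from end-to-end training on general data.
\end{itemize}

\paragraph{Assumptions and scope.}
(i) \textbf{Architecture.} The activation is $\tanh$. The data and the depth are fixed while the width grows.

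(ii) \textbf{Noise.} Training is in continuous time with isotropic noise. The temperature equals the hidden-layer weight decay, so without data the hidden weights would keep their initial law. Nothing is claimed for noiseless training.

(iii) \textbf{Time.} The bounds on time and width come from a compactness argument and are not explicit. We do not claim that the steady state is unique.

(iv) \textbf{Earlier layers.} Theorem~\ref{thm:deep} covers the squared loss with balanced classes, and cross-entropy with either an even number of balanced classes or two classes of any proportions.

\section{Model and Training Dynamics}

\subsection{Intuition: Saturation Is Cheap}

If the kernel of layer $L-1$ is invertible, a neuron of layer $L$ can realize any sign pattern on the training set. Realizing it to accuracy $\mu$ takes preactivations of size $\log(1/\mu)$, which costs $\log^2(1/\mu)$ times the norm of the inverse kernel. In the same units, a good pattern gains $1/\mu$. The last layer should therefore behave as if it were free, unless the kernel below it degenerates too quickly. That kernel can indeed degenerate, since it is collapsing too. We will show that its inverse grows at most like a power of $\log(1/\mu)$.

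\subsection{Mathematical Formulation}

Let $X\in\R^{N\times d}$ have rows $x_1,\dots,x_N$ that are nonzero and pairwise non-parallel. Any distinct inputs have this property once a constant coordinate is appended. Let $\phi=\tanh$, applied entrywise. The network has $L\ge2$ hidden layers of width $n$:
\begin{equation}
H_1=W_1X^\top,\qquad \Phi_l=\phi(H_l),\qquad H_{l+1}=n^{-1/2}W_{l+1}\Phi_l,\qquad \hat Y=n^{-1}\Phi_L^\top A .
\end{equation}
Its parameters $\theta$ are $W_1\in\R^{n\times d}$, $W_2,\dots,W_L\in\R^{n\times n}$ and $A\in\R^{n\times C}$. Its \textbf{kernels} are $K_l(\theta)=\Phi_l^\top\Phi_l/n$. We write $\|\cdot\|$ for the operator norm.

The loss $\cL:\R^{N\times C}\to[0,\infty)$ is convex and $C^\infty$ with bounded Hessian. For $\lambda,\mu>0$ put
\[
\cJ_0(\theta)=\cL(\hat Y)+\frac{\lambda}{2n}\|A\|_F^2,\qquad
\cJ(\theta)=\cJ_0(\theta)+\frac{\mu}{2n}\sum_{l=1}^L\|W_l\|_F^2 .
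\]
Training starts from independent $\cN(0,1)$ entries and follows
\begin{equation}\label{eq:sde}
d\theta_t=-n\nabla\cJ(\theta_t)\,dt+\sqrt{2\mu}\,dB_t ,
\end{equation}
where $B_t$ is a standard Brownian motion. This is the maximal update scaling in the form used in \cite{bordelon,lauditi}. There is no explosion: the drift of $A$ grows linearly in $A$, and the drift of $W_l$ is $-\mu W_l$ plus a term bounded by a polynomial in the later weights.

The assumption on the inputs enters only through the following standard fact.

\begin{lemma}\label{lem:indep}
The functions $w\mapsto\phi(x_i\cdot w)$, $1\le i\le N$, are linearly independent.
\end{lemma}
\begin{proof}
Suppose $\sum_ju_j\phi(x_j\cdot w)\equiv0$ and fix $i$. For each $j\ne i$, differentiate once in a direction orthogonal to $x_j$ but not to $x_i$. This leaves $u_i\phi^{(N-1)}(x_i\cdot w)\equiv0$, so $u_i=0$.
\end{proof}

\subsection{The Free-Feature Benchmark}

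For features with kernel $K$, minimizing $\cJ_0$ over the readout gives the continuous function
\[
U(K)=\min_{B\in\R^{N\times C}}\ \cL(K^{1/2}B)+\frac\lambda2\|B\|_F^2 .
\]
By the first-order condition, the minimizer is $K^{1/2}R/\lambda$, where the \textbf{residual} $R=R(K)$ is the unique solution of $R=-\nabla\cL(KR/\lambda)$. The prediction is $F=KR/\lambda$, and
\begin{equation}\label{eq:U}
U(K)=\cL(F)+\frac1{2\lambda}\Tr(R^\top KR)\le\cL(0).
\end{equation}
For a second kernel $K'$ with residual $R'$ and prediction $F'$, expanding the square below gives
\begin{equation}\label{eq:gap}
U(K')-U(K)=\mathcal D(F',F)+\frac1{2\lambda}\|K'^{1/2}(R'-R)\|_F^2+\frac1{2\lambda}\Tr\big(R^\top(K-K')R\big),
\end{equation}
where $\mathcal D(F',F)=\cL(F')-\cL(F)+\Tr(R^\top(F'-F))\ge0$. Define
\[
\cK=\operatorname{conv}\{zz^\top:z\in[-1,1]^N\},\qquad \cJ^*=\min_{K\in\cK}U(K).
\]
Then $\cJ^*$ is the infimum of $\cJ_0$ when $n$ is arbitrary and $\Phi_L$ is a free matrix with entries in $[-1,1]$. In particular, every $\tanh$ network of every width and depth has $\cJ_0\ge\cJ^*$.

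\section{Derivation of the Kernel Equations}

\subsection{Steady States}

Put $K_0=XX^\top$. A \textbf{steady state} consists of positive definite kernels $K_l$, symmetric \textbf{drives} $M_l$, and laws $\nu_l$ on $\R^N$, for $1\le l\le L$, satisfying
\begin{align}
&\nu_l(dh)\propto\exp\big(\tfrac12z^\top M_lz\big)\,\cN(0,K_{l-1})(dh),\qquad K_l=\E_l[zz^\top], \tag{S1}\label{S1}\\
&\E_{l+1}[hh^\top]=K_l+K_lM_lK_l\qquad(l<L), \tag{S2}\label{S2}\\
&M_L=\frac{R(K_L)R(K_L)^\top}{\lambda\mu}. \tag{S3}\label{S3}
\end{align}
Here $h$ is the vector of preactivations of one neuron on the training set, $z=\phi(h)$, and $\E_l$ is expectation under $\nu_l$. Up to notation, these are the saddle-point equations of \cite{lauditi}. For the squared loss, $\mu M_L=\lambda(K_L+\lambda I)^{-1}YY^\top(K_L+\lambda I)^{-1}$ is the supervised force of \cite{lihuang}.

Since $K_0$ may be singular, we describe a first-layer neuron by its weights. Set $(X_1,\Sigma_1)=(X,I_d)$ and $(X_l,\Sigma_l)=(I_N,K_{l-1})$ for $l\ge2$. Then \eqref{S1} says that $h=X_l\xi$, where $\xi$ has density proportional to $e^{-V_l}$ and
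\begin{equation}\label{eq:V}
V_l(\xi)=\tfrac12\xi^\top\Sigma_l^{-1}\xi-\tfrac12\phi(X_l\xi)^\top M_l\,\phi(X_l\xi).
\end{equation}
The \textbf{force} $g$ on a neuron is the gradient of $\frac12z^\top M_lz$ with respect to $h$:
\[
g_i=(1-z_i^2)(M_lz)_i .
\]

\subsection{Moving Neurons Without Changing the Outputs}

The invariant law of \eqref{eq:sde} is $\pi\propto e^{-n\cJ/\mu}$. For a vector field $\Xi$ on parameter space, write $\dv_\pi\Xi=\dv\Xi+\Xi\cdot\nabla\log\pi$. At parameters whose kernels are all invertible, put $Q_l=H_l^\top H_l/n$ and define the empirical drives
\[
M_l(\theta)=K_l^{-1}Q_{l+1}K_l^{-1}-K_l^{-1}\quad(l<L),\qquad
M_L(\theta)=\frac\lambda\mu K_L^{-1}\hat Y\hat Y^\top K_L^{-1}-\frac CnK_L^{-1}.
\]
Let $V_l^\theta$ be \eqref{eq:V} with the empirical kernels and drives. In layer $l$, let $\xi_1,\dots,\xi_n$ be the rows of $W_1$ if $l=1$ and the rows of $H_l$ otherwise.

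Given a smooth field $v$ on the space of $\xi$, let $\mathsf v$ be the matrix with rows $v(\xi_j)$, and write $\Phi^+=(\Phi^\top\Phi)^{-1}\Phi^\top$. We move the incoming weights with velocity
\[
\dot W_1=\mathsf v\quad(l=1),\qquad \dot W_l=\sqrt n\,\mathsf v\,\Phi_{l-1}^+\quad(l\ge2),
\]
so that $\dot\xi_j=v(\xi_j)$. Let $\dot\Phi$ be the resulting velocity of $\Phi=\Phi_l$. We compensate in the outgoing weights, with the convention $W_{L+1}=A^\top$:
\[
\dot W_{l+1}=-W_{l+1}S,\qquad S=\Phi\Phi^+\dot\Phi\Phi^++\Gamma-\Gamma^\top,\qquad \Gamma=(I-\Phi\Phi^+)\dot\Phi\Phi^+ .
\]
The other weights stay fixed. Call this vector field $\Xi_{l,v}$.

\begin{lemma}[Single-Neuron Identity]\label{lem:field}
At every finite width,
\[
\dv_\pi\Xi_{l,v}=\sum_{j=1}^n\big(\dv v-v\cdot\nabla V_l^\theta\big)(\xi_j).
\]
\end{lemma}
\begin{proof}
Since $\Gamma^\top\Phi=0$, we have $S\Phi=\dot\Phi$. Hence $W_{l+1}\Phi$ does not move, and the loss contributes nothing.

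\textbf{1. Incoming weights.} For $l\ge2$, row $w_j$ of $W_l$ satisfies $\xi_j=n^{-1/2}\Phi_{l-1}^\top w_j$ and $\dot w_j=\sqrt n(\Phi_{l-1}^+)^\top v(\xi_j)$. The divergence in $w_j$ is $\dv v(\xi_j)$, and $w_j\cdot\dot w_j=v(\xi_j)\cdot\Sigma_l^{-1}\xi_j$. Both facts are immediate for $l=1$.

\textbf{2. Outgoing weights.} The matrix $S$ does not depend on $W=W_{l+1}$. For $l<L$, this block therefore contributes $-n\Tr S+\Tr(W^\top WS)$. The antisymmetric part $\Gamma-\Gamma^\top$ drops out of both traces. Using $\Phi^\top\Phi=nK_l$ and $\Phi^\top W^\top W\Phi=n^2Q_{l+1}$, we obtain $\Tr(M_l(\theta)\Phi^\top\dot\Phi)$. For $l=L$ the contribution is $-C\Tr S+\frac\lambda\mu\Tr(AA^\top S)$, and $\Phi^\top A=n\hat Y$ gives the same expression. Finally, $\Tr(M_l(\theta)\Phi^\top\dot\Phi)$ is the sum over $j$ of the derivative of $\frac12\phi(X_l\xi)^\top M_l(\theta)\phi(X_l\xi)$ in the direction $v(\xi_j)$ at $\xi=\xi_j$.
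\end{proof}

\subsection{Training Reaches the Steady States}

\begin{theorem}[Width-Independent Relaxation]\label{thm:dynamics}
For all $\lambda,\mu,\varepsilon>0$ there are $n_0$ and $T$ with the following property. For every $n\ge n_0$ and every $t\ge0$ outside a deterministic set $\mathcal T_n$ of Lebesgue measure at most $T$, with probability at least $1-\varepsilon$ there is a steady state such that
\begin{equation}\label{eq:close}
\max_{1\le l\le L}\|K_l(\theta_t)-K_l\|\le\varepsilon,\qquad
\big|\cJ_0(\theta_t)-U(K_L)-\tfrac12C\mu\big|\le\varepsilon .
\end{equation}
\end{theorem}

\begin{proof}
Constants in this proof may depend on everything except $n$ and $t$.

\textbf{1. Dissipation.} Let $\rho_t$ be the law of $\theta_t$ and $\mathcal I(\rho)=\E_\rho|\nabla\log(d\rho/d\pi)|^2$. We use the entropy dissipation inequality for Langevin diffusions (de Bruijn's identity; see \cite[Section~5.2]{bgl}):
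\[
\KL(\rho_t\|\pi)+\mu\int_0^t\mathcal I(\rho_s)\,ds\le\KL(\rho_0\|\pi).
\]
Let $\gamma$ be the centered product Gaussian with variance $1$ on the entries of the $W_l$ and $\mu/\lambda$ on those of $A$. Then $\KL(\rho\|\pi)$ differs by a constant from $\KL(\rho\|\gamma)+\frac n\mu\E_\rho\cL$, and the latter is $O(n)$ at $\rho=\rho_0$. Since $\cL\ge0$,
\begin{equation}\label{eq:budget}
\sup_t\KL(\rho_t\|\gamma)=O(n),\qquad\int_0^\infty\mathcal I(\rho_t)\,dt=O(n).
\end{equation}

\textbf{2. Confinement.} Let $\Omega_\kappa$ be the compact set on which all weight matrices, including $A$, have operator norm at most $\kappa\sqrt n$, and $K_l(\theta)\succeq\kappa^{-1}I$ for $1\le l\le L$. By \eqref{eq:budget} and Lemma~\ref{lem:confine} in Appendix~\ref{app:confine}, we can fix $\kappa$ so that $\rho_t(\Omega_\kappa)\ge1-\varepsilon/2$ for all $t$ and all large $n$.

Consider the convex set where the operator norms are at most $2\kappa\sqrt n$. There, by induction on $l$, the matrices $H_l$ and $\Phi_l$ have Frobenius norm $O(\sqrt n)$ and are $O(1)$-Lipschitz in $\theta$. Thus $K_l$, $Q_l$ and $\hat Y$ are bounded and $O(n^{-1/2})$-Lipschitz. For a small constant $r>0$, the cutoff $\chi=\big(1-\operatorname{dist}(\theta,\Omega_\kappa)/(r\sqrt n)\big)_+$ is therefore supported in the interior of $\Omega_{2\kappa}$.

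\textbf{3. Approximate identities.} We use three kinds of fields $\Xi$, and write $Z=n^{-1}\dv_\pi\Xi$ for each. The first kind is $\Xi_{l,v}$ with $v$ linear, or smooth and compactly supported. The other two move only the readout. With $\hat R=-\nabla\cL(\hat Y)$ and a fixed $G\in\R^{N\times C}$, they are
\begin{align}
\dot A&=\Phi_LG, & Z&=\mu^{-1}\Tr\big(G^\top(K_L\hat R-\lambda\hat Y)\big),\label{eq:read1}\\
\dot A&=A, & Z&=C+\mu^{-1}\big(\Tr(\hat R^\top\hat Y)-\lambda\|A\|_F^2/n\big).\label{eq:read2}
\end{align}
On $\Omega_{2\kappa}$ we have $\|\mathsf v\|_F=O(\sqrt n)$, $\|\Phi_l^+\|=O(n^{-1/2})$ and $\|S\|_F=O(1)$. So $|\Xi|=O(\sqrt n)$ in all cases. Also $Z=O(1)$ and $|\nabla Z|=O(n^{-1/2})$. For the first kind, this holds because the summand in Lemma~\ref{lem:field} has gradient $O(1+|\xi_j|)$ in $\xi_j$ and $O(1+|\xi_j|^2)$ in $(\Sigma_l^{-1},M_l)$. It follows that $\dv_\pi(\chi Z\Xi)=n\chi Z^2+O(1)$.

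For every compactly supported Lipschitz field $\Psi$, integration by parts and Cauchy--Schwarz give $|\E_\rho\dv_\pi\Psi|\le\sqrt{\mathcal I(\rho)}\sup|\Psi|$. Taking $\Psi=\chi Z\Xi$, we get
\begin{equation}\label{eq:stein}
\E_{\rho_t}\big[Z^2\mathbf 1_{\Omega_\kappa}\big]=O\Big(\sqrt{\mathcal I(\rho_t)/n}+1/n\Big).
\end{equation}

\textbf{4. Compactness.} Choose a basis of the linear fields $v$ in each layer, a basis of the matrices $G$, and the field \eqref{eq:read2}. Add, for each layer and each centered ball of integer radius, a countable $C^1$-dense set of smooth fields supported in that ball. List the corresponding statistics as $Z_1,Z_2,\dots$. Take any sequence of parameters in $\Omega_\kappa$ along which $n\to\infty$ and every $Z_m\to0$. Along a subsequence, $K_l$, $Q_l$, $M_l$, $\hat Y$ and $\|A\|_F^2/n$ converge. The empirical laws of the $\xi_j$ have bounded second moments, so we may assume that they converge weakly to laws $\tilde\nu_l$.

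The compactly supported fields give $\nabla(e^{V_l}\tilde\nu_l)=0$ in the sense of distributions, so $\tilde\nu_l\propto e^{-V_l}$. Since $\phi$ is bounded, \eqref{S1} follows. The linear fields in layer $l+1$ give $K_l^{-1}Q_{l+1}=I+\E_{l+1}[gh^\top]$, where $gh^\top$ is uniformly integrable because $g$ is bounded. Integration by parts under $\nu_{l+1}$ gives the same identity with $\E_{l+1}[hh^\top]$ in place of $Q_{l+1}$. The two matrices are therefore equal, which is \eqref{S2}. By \eqref{eq:read1}, $\hat Y=K_L\hat R/\lambda$ in the limit. Hence $\hat R=R(K_L)$ and \eqref{S3} holds. By \eqref{eq:read2} and \eqref{eq:U}, $\cJ_0\to U(K_L)+C\mu/2$.

Consequently there is an $m$ such that \eqref{eq:close} holds for some steady state whenever $n\ge m$, $\theta\in\Omega_\kappa$ and $|Z_1|,\dots,|Z_m|\le1/m$. By \eqref{eq:stein} and Markov's inequality, there is a $\delta>0$ such that these conditions hold with probability at least $1-\varepsilon$ whenever $n$ is large and $\mathcal I(\rho_t)\le\delta n$. By \eqref{eq:budget}, the set $\mathcal T_n=\{t:\mathcal I(\rho_t)>\delta n\}$ has measure $O(1/\delta)$.
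\end{proof}

\section{Global Optimality of Steady States}\label{sec:optimal}

Fix any steady state. In this section, constants in $\lesssim$ and $O(\cdot)$ depend only on $X$ and $L$. So does the exponent $p$, which may increase from line to line.

\subsection{The Drive Is Almost Positive}

\begin{lemma}[Backward Recursion]\label{lem:back}
For $2\le l\le L$,
\begin{equation}\label{eq:back}
M_{l-1}K_{l-1}=\E_l[gh^\top],\qquad M_{l-1}=\E_l[gg^\top+\nabla g].
\end{equation}
Moreover, every drive splits as $M_l=P_l+D_l$, where $P_l\succeq0$, the matrix $D_l$ is diagonal, and $(D_l)_{ii}^2\le4(L-l)(P_l)_{ii}$. For $l\ge2$ we have $P_{l-1}\succeq\E_l[gg^\top]$.
\end{lemma}
\begin{proof}
Write $K=K_{l-1}$. Integration by parts gives $\E_l[(K^{-1}h-g)h^\top]=I$, which is the first identity by \eqref{S2}. Let $f$ be the density of $\cN(0,K)$. By \eqref{S2},
\[
M_{l-1}=\E_l[K^{-1}hh^\top K^{-1}-K^{-1}]=\E_l[\nabla^2f/f].
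\]
Moving both derivatives onto $\exp(\frac12z^\top M_lz)$ gives the second identity.

Since $\phi''=-2\phi\phi'$, we have
\begin{equation}\label{eq:hess}
\nabla g=JM_lJ-2\diag(z_ig_i),\qquad J=\diag(1-z_i^2).
\end{equation}
Set $P_L=M_L$ and $D_L=0$, and recursively
\[
P_{l-1}=\E_l[gg^\top+JP_lJ],\qquad D_{l-1}=\E_l[JD_lJ-2\diag(z_ig_i)].
\]
By downward induction, $0\le J_{ii}\le1$ and Cauchy--Schwarz,
\[
|(D_{l-1})_{ii}|\le2\sqrt{L-l}\sqrt{\E_l[J_{ii}^2](P_l)_{ii}}+2\sqrt{\E_lg_i^2}\le2\sqrt{L-l+1}\sqrt{(P_{l-1})_{ii}} .\qedhere
\]
\end{proof}

Define the \textbf{strength} of the drive by $\Lambda_l=3+\Tr P_l$. Then
\begin{equation}\label{eq:sizes}
\|M_l\|\lesssim\Lambda_l,\qquad\|D_l\|\lesssim\sqrt{\Lambda_l},\qquad\E_{l+1}|g|^2\le\Lambda_l\quad(l<L).
\end{equation}
In layer $l$ we have $|g_i|\lesssim\Lambda_le^{-2|h_i|}$. Separating the cases $|h_i|\le\log\Lambda_l$ and $|h_i|>\log\Lambda_l$ gives
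\begin{equation}\label{eq:gh}
|g_ih_i|\le|g_i|\log\Lambda_l+O(1).
\end{equation}

\subsection{Logarithmic Damping}

The \textbf{deficit} of a neuron measures how far it is from the best response to its drive:
\[
\Delta_l=m_l-\tfrac12z^\top M_lz\ge0,\qquad m_l=\sup_\xi\tfrac12\phi(X_l\xi)^\top M_l\,\phi(X_l\xi).
\]
If $l\ge2$, or if $l=1$ and the inputs are linearly independent, this supremum is the maximum over the whole cube $[-1,1]^N$. In these cases
\begin{equation}\label{eq:best}
\Tr(M_lK_l)\ge\Tr(M_lK')-2\E_l\Delta_l\qquad\text{for all }K'\in\cK .
\end{equation}
The following lemma is proved in Appendix~\ref{app:layer}.

\begin{lemma}[One Layer]\label{lem:layer}
\textup{(a)} There is a $B\lesssim\|\Sigma_l^{-1}\|\log^2\Lambda_l$ such that, for all $t\ge0$,
\[
\E_l\Delta_l+\KL\big(\mathrm{law}(\xi)\,\|\,\cN(0,\Sigma_l)\big)\le B,\qquad\nu_l(\Delta_l>B+t)\le e^{-t}.
\]
\textup{(b)} If $\|\Sigma_l^{-1}\|\lesssim\Lambda_l$ and $\E_l|\xi|^2\lesssim\log^2\Lambda_l$, then $\|K_l^{-1}\|\lesssim\Lambda_l^p$.
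\end{lemma}

\begin{proposition}[Logarithmic Damping]\label{prop:damp}
Every layer of every steady state satisfies:
\begin{enumerate}
\item[\textup{(i)}] $\|\Sigma_l^{-1}\|\lesssim\log^p\Lambda_l$ and $\E_l|\xi|^2\lesssim\log^2\Lambda_l$;
\item[\textup{(ii)}] $\E_l\Delta_l\lesssim\log^p\Lambda_l$, and $\Delta_l\lesssim\log^p\Lambda_l$ outside an event of probability at most $e^{-\log^2\Lambda_l}$;
\item[\textup{(iii)}] $\Lambda_l\lesssim1+|\Tr(M_lK_l)|$;
\item[\textup{(iv)}] $\Lambda_l\lesssim\log^2\Lambda_{l+1}$ if $l<L$.
\end{enumerate}
\end{proposition}
\begin{proof}
We induct from the input upward. For $l=1$ we have $\Sigma_1=I$, and (i) follows from Lemma~\ref{lem:layer}(a) and the entropy inequality $\frac14\E|\xi|^2\le\KL(\mathrm{law}(\xi)\|\cN(0,I))+\frac d2\log2$. Now assume (i) in layer $l$. Lemma~\ref{lem:layer}(a) gives (ii).

\textbf{1. The layer responds to its drive.} Let $K_{\mathrm{init}}=\E[\phi(Xw)\phi(Xw)^\top]$ with $w\sim\cN(0,I_d)$. It is positive definite by Lemma~\ref{lem:indep}. The vector $\phi(Xw)$ is a possible value of $z$ in every layer. So, for some $c>0$,
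\[
\Tr(M_lK_l)+2\E_l\Delta_l=2m_l\ge\Tr(P_lK_{\mathrm{init}})+\Tr(D_lK_{\mathrm{init}})\ge c\Lambda_l-O(\sqrt{\Lambda_l}).
\]
Together with (ii), this gives (iii).

\textbf{2. The next layer limits that response.} Let $l<L$. By \eqref{eq:back}, \eqref{eq:gh} and \eqref{eq:sizes},
\[
|\Tr(M_lK_l)|=|\E_{l+1}[g\cdot h]|\lesssim\sqrt{\Lambda_l}\,\log\Lambda_{l+1}.
\]
Together with (iii), this gives (iv).

\textbf{3. Closing the induction.} Lemma~\ref{lem:layer}(b) and (iv) give $\|K_l^{-1}\|\lesssim\Lambda_l^p\lesssim\log^{2p}\Lambda_{l+1}$. By \eqref{S2} and (iv), $\E_{l+1}|h|^2\lesssim\Lambda_l\lesssim\log^2\Lambda_{l+1}$. This is (i) in layer $l+1$.
\end{proof}

\subsection{The Network Attains the Free-Feature Optimum}

\begin{theorem}[Global Optimality]\label{thm:optimal}
There are $c$ and $p$, depending only on $X$ and $L$, such that for every loss as in Section~2, all $\lambda,\mu>0$ and every steady state,
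\[
0\le U(K_L)-\cJ^*\le c\,\mu\log^p\Big(3+\frac{\cL(0)}\mu\Big).
\]
\end{theorem}
\begin{proof}
The lower bound holds because $K_L\in\cK$. By \eqref{S3} and \eqref{eq:U}, $0\le\Tr(M_LK_L)\le2\cL(0)/\mu$. Hence $\Lambda_L\lesssim1+\cL(0)/\mu$ by Proposition~\ref{prop:damp}(iii). For every $K'\in\cK$, \eqref{eq:gap} and \eqref{eq:best} give
\[
U(K_L)-U(K')\le\frac\mu2\Tr\big(M_L(K'-K_L)\big)\le\mu\,\E_L\Delta_L .
\]
Now apply Proposition~\ref{prop:damp}(ii).
\end{proof}

\paragraph{Interpretation.}
Without noise, $\theta=0$ is a strict local minimum of $\cJ$, because the output vanishes there to order $L+1\ge3$. With noise matched to the weight decay, every steady state is nearly optimal, whether or not it is stable. The stagnation envisaged in \cite{lihuang} does not occur in this setting.

\section{Rank Compression and Its Cascade}

We now consider $C\ge2$ classes, each with at least two samples. The labels are $y_i$, with one-hot matrix $Y\in\R^{N\times C}$. The loss is $\frac12\|\hat Y-Y\|_F^2$ or the summed softmax cross-entropy. Both have $1$-Lipschitz gradients. The \textbf{within-class variability} of a kernel is
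\[
\cV(K)=\sum_{y_i=y_j}(K_{ii}+K_{jj}-2K_{ij}),\qquad\text{so that}\qquad\cV(K_l)=\sum_{y_i=y_j}\E_l(z_i-z_j)^2 .
\]
It bounds the trace of $K$ on the orthogonal complement of the class-constant vectors, and hence the sum of the $N-C$ smallest eigenvalues of $K$.

We fix $\lambda$ and let $\mu\to0$. All limits in the theorems are uniform over steady states. To prove them, it suffices to take an arbitrary sequence of steady states with $\mu\to0$ and to verify them along a subsequence. Implied constants may now also depend on the labels, on $\lambda$ and on that subsequence.

\subsection{Saturated Layers}

Call a neuron \textbf{typical} if it lies outside the exceptional event of Proposition~\ref{prop:damp}(ii).

\begin{lemma}[Saturation]\label{lem:sat}
Let $l\ge2$. Suppose that $\Lambda=\Lambda_l\to\infty$ and $\min_i(M_l)_{ii}\gtrsim\Lambda$. Put $s_i=\sign((M_lz)_i)$, with $\sign0=1$. Then typical neurons satisfy, for all $i$,
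\[
|(M_lz)_i|\gtrsim\Lambda,\qquad|z_i-s_i|\lesssim\Lambda^{-1}\log^p\Lambda .
\]
Moreover $\cV(K_l)\ge\Lambda^{-2-o(1)}$. If $s$ is constant on classes for all typical neurons, then $\cV(K_l)=\Lambda^{-2+o(1)}$.
\end{lemma}
\begin{proof}
\textbf{1. Typical neurons.} Write $M=M_l$. Replacing $z_i$ by $s_i$, or by $-s_i$, raises $\frac12z^\top Mz$ by at most $\Delta_l$. Thus
\begin{align*}
|(Mz)_i|\,(1-s_iz_i)+\tfrac12M_{ii}(1-s_iz_i)^2&\le\Delta_l,\\
-|(Mz)_i|\,(1+s_iz_i)+\tfrac12M_{ii}(1+s_iz_i)^2&\le\Delta_l .
\end{align*}
For typical neurons, the first line gives $s_iz_i\to1$, and the second then gives $|(Mz)_i|\gtrsim\Lambda$. Returning to the first line, $1-s_iz_i\lesssim\Delta_l/\Lambda$. The upper bound on $\cV$ for class-constant signs follows, because atypical neurons have probability at most $e^{-\log^2\Lambda}$.

\textbf{2. Lower bound.} By Step 1, $\E_l|h|^2\gtrsim\log^2\Lambda$. Since $K_{l-1}\preceq NI$,
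\[
\E_l[g\cdot h]=\E_l[h^\top K_{l-1}^{-1}h]-N\gtrsim\log^2\Lambda .
\]
By \eqref{eq:gh}, some $i$ has $\E_l|g_i|\gtrsim1$, and therefore $\E_l(1-z_i^2)\gtrsim1/\Lambda$. Take $j\ne i$ in the same class. Integration by parts in $h_i$ gives
\[
\E_l(1-z_i^2)=\E_l\big[(z_i-z_j)(K_{l-1}^{-1}h-g)_i\big].
\]
By Proposition~\ref{prop:damp} and \eqref{eq:sizes}, $\E_l|K_{l-1}^{-1}h-g|^2\lesssim\log^p\Lambda$. Cauchy--Schwarz now yields $\E_l(z_i-z_j)^2\gtrsim\Lambda^{-2}\log^{-p}\Lambda$.
\end{proof}

\subsection{Label-Driven Compression of the Last Layer}

\begin{theorem}[Rank Compression]\label{thm:last}
For either loss and arbitrary class proportions, $\cV(K_L)=\mu^{2+o(1)}$. Every limit point of $K_L$ minimizes $U$ over $\cK$ and has rank at most $C$.
\end{theorem}
\begin{proof}
By \eqref{eq:U}, the predictions and residuals are bounded. Pass to a subsequence on which $K_L$, its residual, its prediction and the law of $z$ converge. Denote the first three limits by $\bar K,\bar R,\bar F$, and the rows of $\bar R$ and $\bar F$ by $r_i$ and $f_i$. The proof of Theorem~\ref{thm:optimal} shows that $\mu\E_L\Delta_L\to0$. So the limiting $z$ almost surely maximizes $|\bar R^\top z|^2$ over the cube.

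\textbf{1. Residuals agree within classes.} Put $a=\bar R^\top z/\lambda$, so that $f_i=\E[z_ia]$. At a maximizer, $z_i(r_i\cdot a)=|r_i\cdot a|$. Hence, for all $i$ and $j$,
\[
r_i\cdot(f_i-f_j)=\E[(z_i-z_j)(r_i\cdot a)]\ge0,
\]
and so $(r_i-r_j)\cdot(f_i-f_j)\ge0$. If $y_i=y_j$, then $-r_i$ and $-r_j$ are gradients of the same convex function at $f_i$ and $f_j$. Its gradient is $1$-Lipschitz, so $(r_i-r_j)\cdot(f_i-f_j)\le-|r_i-r_j|^2$. Thus $r_i=r_j$.

\textbf{2. No residual vanishes.} This is clear for cross-entropy. For the squared loss, suppose that class $c$ has zero residual, and let $u$ be column $c$ of $\bar R$. Then
\[
0\le\lambda^{-1}u^\top\bar Ku=\sum_i\bar R_{ic}\bar F_{ic}=-\sum_{y_i\ne c}\bar F_{ic}^2 .
\]
So $\bar Ku=0$, and column $c$ of $\bar F$ vanishes. This contradicts $\bar F_{ic}=1$ for $y_i=c$.

\textbf{Conclusion.} By \eqref{S3} and Step 2, $\Lambda_L\asymp1/\mu$ and $(M_L)_{ii}\gtrsim\Lambda_L$, so Lemma~\ref{lem:sat} applies. By Step 1, $(M_Lz)_i-(M_Lz)_j=o(\Lambda_L)$ within each class. Typical signs are therefore constant on classes, and $\cV(K_L)=\mu^{2+o(1)}$. This gives the rank bound. Optimality follows from Theorem~\ref{thm:optimal}.
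\end{proof}

\subsection{Deep Neural Collapse}

Let $Y_0=Y(I-\mathbf 1\mathbf 1^\top/C)$ be the centered labels. We consider two settings.
\begin{itemize}
\item[(A)] Squared loss with equal class sizes. Put $K^*=YY^\top$, the kernel of an orthogonal frame.
\item[(B)] Cross-entropy, with equal class sizes and $C$ even, or with $C=2$ and arbitrary proportions. Put $K^*=\frac C{C-1}Y_0Y_0^\top$, the kernel of a simplex equiangular tight frame.
\end{itemize}
In both settings $K^*$ has unit diagonal, and $K^*=\alpha\Pi$ for an orthogonal projection $\Pi$ whose range consists of class-constant vectors. Here $\alpha=N/C$ in (A) and $\alpha=N/(C-1)$ in (B). Also $K^*\in\cK$. Indeed $K^*=\E[Y\sigma\sigma^\top Y^\top]$, where $\sigma$ is uniform on $\{\pm1\}^C$ in (A) and uniform on the sign vectors with zero sum in (B). Write $\log^{(k)}$ for the $k$-fold iterated logarithm.

\begin{theorem}[Deep Neural Collapse]\label{thm:deep}
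In settings \textup{(A)} and \textup{(B)}, $K_l\to K^*$ for every $2\le l\le L$, and
\[
\cV(K_L)=\mu^{2+o(1)},\qquad\cV(K_{L-k})=\Big(\log^{(k)}\frac1\mu\Big)^{-4+o(1)}\quad(1\le k\le L-2).
\]
If the inputs are linearly independent, then also $K_1\to K^*$.
\end{theorem}

\begin{proof}
We prove by downward induction that
\begin{equation}\label{eq:hyp}
\Lambda_l\to\infty,\qquad M_l/\Lambda_l\to K^*/N,\qquad\|K_l-K^*\|\lesssim\Lambda_l^{-1/4},
\end{equation}
together with $\Lambda_L\asymp1/\mu$ and $\Lambda_l\asymp\log^2\Lambda_{l+1}$.

\textbf{1. The last layer.} The residual of $K^*$ is $R^*=\frac\lambda{\lambda+\alpha}Y$ in (A). In (B) it is $R^*=\tau Y_0$, where $\tau>0$ solves $\tau=C/(e^{\alpha\tau/\lambda}+C-1)$. In both cases $R^*R^{*\top}=c\,\Pi$ with $c>0$. Apply \eqref{eq:gap} with $K=K^*$ and $K'=K_L$. Its last term is
\[
\frac c{2\lambda}\big(N-\Tr(K_L\Pi)\big)\ge\frac c{2\lambda}\Tr\big(K_L(I-\Pi)\big)\ge0 .
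\]
So each of its three terms is at most $\omega=U(K_L)-U(K^*)$, and $\omega\le\mu^{1-o(1)}$ by Theorem~\ref{thm:optimal}. In particular $\|K_L(I-\Pi)\|\lesssim\sqrt\omega$.

Let $R$ and $F$ be the residual and prediction of $K_L$, and put $F^*=K^*R^*/\lambda$. The squared loss is strongly convex. Cross-entropy is strongly convex on bounded sets of matrices with zero row sums, and its predictions $KR/\lambda$ have zero row sums. The first term of \eqref{eq:gap} therefore gives $\|R-R^*\|_F\le\|F-F^*\|_F\lesssim\sqrt\omega$. Then
\[
(K_L-K^*)R^*=\lambda(F-F^*)-K_L(R-R^*)=O(\sqrt\omega),
\]
so $\|(K_L-K^*)\Pi\|\lesssim\sqrt\omega$. With \eqref{S3}, this proves $\Lambda_L\asymp1/\mu$ and \eqref{eq:hyp} for $l=L$.

\textbf{2. The upper layer consists of codes.} Assume \eqref{eq:hyp} in layer $l+1\ge2$. Write
\[
b=\tfrac12\log\Lambda_{l+1},\qquad K=K_l,\qquad M=M_l,
\]
and let $h,z,g$ refer to layer $l+1$. The maximizers of $z^\top K^*z=\alpha|\Pi z|^2$ over the cube are the sign vectors in the range of $\Pi$. We call them \emph{codes}. By Lemma~\ref{lem:sat}, a typical neuron is within $O(b^pe^{-2b})$ of a vertex of the cube. Its deficit is $o(\Lambda_{l+1})$, so for small $\mu$ that vertex is a code. Hence, for a large constant $q$, the disjoint convex sets
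\[
O_s=\{h:s_ih_i\ge b-q\log b\ \text{ for all }i\},\qquad s\text{ a code},
\]
together carry probability at least $1-e^{-4b^2}$.

Uniformly on $O_s$, we have $M_{l+1}z=e^{2b}(\alpha s/N+o(1))$ and $1-z_i^2=(4+o(1))e^{-2s_ih_i}$. Therefore $s_ig_i>0$, and with $c_0=\frac12\log(4\alpha/N)$,
\begin{equation}\label{eq:margin}
s_ih_i=b+c_0-\tfrac12\log|g_i|+o(1).
\end{equation}
In \eqref{eq:hess} we have $\|M_{l+1}\|J_{ii}^2=o(|g_i|)$, so on $O_s$
\begin{equation}\label{eq:concave}
\diag(|g_i|)\preceq-\nabla g\preceq3\diag(|g_i|).
\end{equation}

\textbf{3. Reduction to finitely many vectors.} Discard the codes with $\nu_{l+1}(O_s)<e^{-b^2}$. For the others, let $h^s$ and $g^s$ be the conditional means of $h$ and $g$ on $O_s$. Let $\avg{\cdot}$ denote the average over these codes, with weights proportional to $\nu_{l+1}(O_s)$.

The Brascamp--Lieb inequality \cite{bl} states that $\Var f\le\E[\nabla f^\top(\nabla^2V)^{-1}\nabla f]$ under a density proportional to $e^{-V}$ on a convex set where $\nabla^2V\succ0$. On $O_s$, the Hessian $\nabla^2V_{l+1}=K^{-1}-\nabla g$ dominates both $K^{-1}$ and $-\nabla g$. Hence
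\begin{equation}\label{eq:cov}
\Cov(h\mid O_s)\preceq K,\qquad\Cov(g\mid O_s)\preceq3\diag(|g^s_i|).
\end{equation}
We claim that
\begin{equation}\label{eq:finite}
h^s=Kg^s+O(be^{-b^2}),\qquad M=\avg{g^sg^{s\top}}+O(b),\qquad\avg{ss^\top}=K^*+O(e^{-b/2}).
\end{equation}
By \eqref{eq:sizes} and Proposition~\ref{prop:damp}, both $\E_{l+1}|g|^2$ and $\E_{l+1}|h|^2$ are $O(b^2)$. For the first relation, take $\chi_s(h)=\prod_i\chi(s_ih_i)$, where $\chi$ is smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. Integration by parts gives $\E_{l+1}[(h-Kg)\chi_s]=K\,\E_{l+1}\nabla\chi_s$. Both $\nabla\chi_s$ and $\chi_s-\mathbf 1_{O_s}$ vanish with probability at least $1-e^{-4b^2}$. By Cauchy--Schwarz, $\nu_{l+1}(O_s)\,|h^s-Kg^s|\lesssim be^{-2b^2}$, as required. The second relation follows from \eqref{eq:back}, \eqref{eq:concave} and \eqref{eq:cov}, since the omitted region has probability $O(e^{-b^2})$ and $gg^\top+\nabla g=O(e^{4b})$. The third follows from \eqref{eq:hyp} in layer $l+1$.

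\textbf{4. Forces and margins.} Let $\beta=\avg{s\cdot g^s}/N$ be the mean force. We have $\beta\lesssim b$. Also $|g^s|\gtrsim b$ for every retained code, because $|h^s|\gtrsim b$. Thus $\beta\asymp b$. Define
\[
v^s=g^s-\beta s,\qquad u_i^s=\frac{s_ig_i^s}\beta>0,\qquad b_*=b+c_0-\tfrac12\log\beta,\qquad\eta_i^s=s_ih_i^s-b_* .
\]
Then $\avg{s\cdot v^s}=0$ and $\avg{\sum_iu_i^s}=N$. Uniformly in $s$ and $i$,
\begin{equation}\label{eq:eta}
\eta_i^s\ge-\tfrac12\log u_i^s-o(1),\qquad\text{and}\qquad\eta_i^s=-\tfrac12\log u_i^s+o(1)\quad\text{if }u_i^s\ge\tfrac12 .
\end{equation}
The first statement is Jensen's inequality applied to \eqref{eq:margin}. For the second, $|g_i^s|\to\infty$, so \eqref{eq:cov} gives $g_i/g_i^s\to1$ in conditional probability. By \eqref{eq:margin}, $s_ih_i-b_*+\frac12\log u_i^s\to0$ in conditional probability. Its conditional variance is at most $K_{ii}\le1$, so its conditional mean also tends to zero.

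Put $\mathcal E=\avg{\sum_i(1-u_i^s)\eta_i^s}$. Then $\avg{v^s\cdot h^s}=-\beta\mathcal E$, and \eqref{eq:eta} gives
\begin{equation}\label{eq:E}
\mathcal E\ge\frac12\Big\langle\sum_i(u_i^s-1)\log u_i^s\Big\rangle-o(1),\qquad\Big\langle\sum_i|\eta_i^s|\Big\rangle\le2\mathcal E+O(1).
\end{equation}
For the second bound we use $|\eta|\le2(1-u)\eta+O(1+u)$. If $u<\frac12$, this holds because $\eta>0$. If $u\ge\frac12$, it follows from the second part of \eqref{eq:eta}.

\textbf{5. The lower layer is a best response.} Assume now that $l\ge2$, or that the inputs are linearly independent. Put $\delta=\|K-K^*\|$. By \eqref{eq:best} and Proposition~\ref{prop:damp}, $\Tr(M(K-K^*))\ge-O(\log^pb)$. Using \eqref{eq:finite}, $K^*s=\alpha s$ and $\avg{s\cdot v^s}=0$, we get
\begin{align*}
\avg{g^{s\top}Kg^s}&\ge\avg{g^{s\top}K^*g^s}-O(b\delta+\log^pb)\\
&=\alpha N\beta^2+\avg{v^{s\top}K^*v^s}-O(b\delta+\log^pb).
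\end{align*}
On the other hand, expand $\beta^2s^\top Ks=(g^s-v^s)^\top K(g^s-v^s)$ and use \eqref{eq:finite}:
\[
\alpha\beta^2\Tr(K\Pi)=\avg{g^{s\top}Kg^s}+2\beta\mathcal E+\avg{v^{s\top}Kv^s}+o(1).
\]
Combining the two displays yields
\begin{equation}\label{eq:key}
\boxed{\;2\beta\mathcal E+\avg{v^{s\top}(K+K^*)v^s}+\alpha\beta^2\big(N-\Tr(K\Pi)\big)\le O(b\delta+\log^pb).\;}
\end{equation}
The first term is at least $-o(b)$ by \eqref{eq:E}, and the other two are nonnegative. We use \eqref{eq:key} twice.

\textbf{6. The kernel converges.} Since $\delta=O(1)$, each term of \eqref{eq:key} is $O(b)$. The third term and $\Tr K\le N$ give $\Tr(K\Pi)=N-O(1/b)$ and $\|K(I-\Pi)\|\lesssim b^{-1/2}$. The second gives $\avg{|Kv^s|}\lesssim\sqrt b$. The first, with \eqref{eq:E}, gives $\avg{|h^s-b_*s|}\lesssim1$. Since $\beta Ks=h^s-Kv^s+o(1)$, it follows that
\[
\avg{|\beta Ks-b_*s|}\lesssim\sqrt b .
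\]
Multiplying by $s^\top$ and averaging, we get $K\Pi=(b_*/\beta)\Pi+O(b^{-1/2})$. Taking traces, and using $\Tr\Pi=N/\alpha$, gives $b_*/\beta=\alpha+O(b^{-1/2})$. Hence $\delta\lesssim b^{-1/2}$.

\textbf{7. The drive converges.} The right side of \eqref{eq:key} is now $o(b)$, so $\mathcal E\to0$. By \eqref{eq:E}, $u_i^s\to1$ in probability under $\avg{\cdot}$. Moreover
\[
\sum_iu_i^s=N+\frac{s\cdot\Pi v^s}\beta\longrightarrow N\qquad\text{in }L^2,
\]
because $\avg{v^{s\top}K^*v^s}=O(b)$. The $u_i^s$ are positive, so their squares are uniformly integrable and $u_i^s\to1$ in $L^2$. By \eqref{eq:finite}, $M/\beta^2\to K^*$. Since $\Tr M=\Lambda_l+O(\sqrt{\Lambda_l})$, we obtain $\Lambda_l\sim N\beta^2\asymp b^2$. This proves \eqref{eq:hyp} in layer $l$.

\textbf{Conclusion.} The induction gives $K_l\to K^*$ in the stated layers, and $\Lambda_{L-k}\asymp(\log^{(k)}\frac1\mu)^2$ for $1\le k\le L-2$. In each layer $l\ge2$, typical signs are codes by Step 2, and codes are constant on classes. Lemma~\ref{lem:sat} gives $\cV(K_l)=\Lambda_l^{-2+o(1)}$.
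\end{proof}

\begin{remark}[The First Layer]
The first layer must be excluded in general. In setting \textup{(B)} with two classes, $K_1\to K^*$ would force some vector $X\xi$ to have the sign pattern of the labels. That is impossible unless the data are linearly separable.
\end{remark}

\subsection{Implication for the Trained Network}

\begin{corollary}[End-to-End Guarantee]
Fix the data, $L\ge2$, $\lambda>0$ and $\varepsilon\in(0,1)$. For every sufficiently small $\mu$ there are $n_0$ and $T$ such that, for all $n\ge n_0$ and all $t$ outside a set of measure at most $T$, the following hold with probability at least $1-\varepsilon$.
\begin{enumerate}
\item[\textup{(i)}] For either loss, $\cJ_0(\theta_t)\le\cJ^*+\mu^{1-\varepsilon}$ and $\mu^{2+\varepsilon}\le\cV(K_L(\theta_t))\le\mu^{2-\varepsilon}$.
\item[\textup{(ii)}] In settings \textup{(A)} and \textup{(B)}, $\|K_l(\theta_t)-K^*\|\le\varepsilon$ for $2\le l\le L$, and for $1\le k\le L-2$,
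\[
\Big(\log^{(k)}\frac1\mu\Big)^{-4-\varepsilon}\le\cV\big(K_{L-k}(\theta_t)\big)\le\Big(\log^{(k)}\frac1\mu\Big)^{-4+\varepsilon}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorems~\ref{thm:optimal}, \ref{thm:last} and~\ref{thm:deep}, for small $\mu$ every steady state satisfies these bounds with $\varepsilon/2$ in place of $\varepsilon$ and $U(K_L)+C\mu/2$ in place of $\cJ_0$. Apply Theorem~\ref{thm:dynamics} with a tolerance that is small enough in terms of $\mu$ and $\varepsilon$.
\end{proof}

\section{Conclusion: What a Deep Network Learns}

\textbf{1. Free features emerge from training.} With two or more hidden layers, noisy training of a wide $\tanh$ network solves the bounded free-feature problem as $\mu\to0$. The geometry of the inputs affects the error bounds but not the optimal value that is reached.

\textbf{2. Collapse propagates, and slows down at every layer.} In settings (A) and (B), all layers after the first reach the same symmetric geometry. This differs from deep free-feature ReLU models, whose optima have lower rank when there are many classes \cite{suk24}. Each step toward the input adds a logarithm to the rate. At a given small $\mu$, the last layer is therefore far more collapsed than any other.

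\textbf{Outlook.} Three questions remain: (1) an explicit bound on the time $T$; (2) the geometry of the earlier layers when the optimal last kernel is not a multiple of a projection, as with general class imbalance; and (3) the corresponding laws for unbounded activations and for noiseless training.

\begin{thebibliography}{99}\small
\bibitem{bgl} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{bala} K.~Balasubramanian, S.~Chewi, M.~A. Erdogdu, A.~Salim, and S.~Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. In \emph{COLT}, 2022.
\bibitem{bordelon} B.~Bordelon and C.~Pehlevan. Self-consistent dynamical field theory of kernel evolution in wide neural networks. In \emph{NeurIPS}, 2022.
\bibitem{bl} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.
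\bibitem{chen} Z.~Chen, G.~Yang, Q.~Zhao, and Q.~Gu. Global convergence and rich feature learning in $L$-layer infinite-width neural networks under $\mu$P parametrization. In \emph{ICML}, 2025.
\bibitem{fang} C.~Fang, H.~He, Q.~Long, and W.~J. Su. Exploring deep neural networks via layer-peeled model: minority collapse in imbalanced training. \emph{PNAS}, 118(43), 2021.
\bibitem{fischer} K.~Fischer, J.~Lindner, D.~Dahmen, Z.~Ringel, M.~Kr\"amer, and M.~Helias. Critical feature learning in deep neural networks. In \emph{ICML}, 2024.
\bibitem{gpv} M.~Z. Guo, G.~C. Papanicolaou, and S.~R.~S. Varadhan. Nonlinear diffusion limit for a system with nearest neighbor interactions. \emph{Comm. Math. Phys.}, 118:31--59, 1988.
\bibitem{hesu} H.~He and W.~J. Su. A law of data separation in deep learning. \emph{PNAS}, 120(36), 2023.
\bibitem{hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49:263--265, 1952.
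\bibitem{jacot} A.~Jacot, P.~S\'uken\'ik, Z.~Wang, and M.~Mondelli. Wide neural networks trained with weight decay provably exhibit neural collapse. In \emph{ICLR}, 2025.
\bibitem{lauditi} C.~Lauditi, B.~Bordelon, and C.~Pehlevan. Adaptive kernel predictors from feature-learning infinite limits of neural networks. In \emph{ICML}, 2025.
\bibitem{lihuang} H.~Li and C.~Huang. Task-driven kernel flows: label rank compression and Laplacian spectral filtering. arXiv:2601.00276, 2026.
\bibitem{liu} K.~Liu, S.~Mohanty, P.~Raghavendra, A.~Rajaraman, and D.~X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849, 2024.
\bibitem{mei} S.~Mei, A.~Montanari, and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS}, 115(33), 2018.
\bibitem{mixon} D.~G. Mixon, H.~Parshall, and J.~Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.
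\bibitem{papyan} V.~Papyan, X.~Y. Han, and D.~L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS}, 117(40), 2020.
\bibitem{rangamani} A.~Rangamani, M.~Lindegaard, T.~Galanti, and T.~Poggio. Feature learning in deep classifiers through intermediate neural collapse. In \emph{ICML}, 2023.
\bibitem{suk23} P.~S\'uken\'ik, M.~Mondelli, and C.~Lampert. Deep neural collapse is provably optimal for the deep unconstrained features model. In \emph{NeurIPS}, 2023.
\bibitem{suk24} P.~S\'uken\'ik, C.~Lampert, and M.~Mondelli. Neural collapse versus low-rank bias: is deep neural collapse really optimal? In \emph{NeurIPS}, 2024.
\bibitem{suk25} P.~S\'uken\'ik, C.~Lampert, and M.~Mondelli. Neural collapse is globally optimal in deep regularized ResNets and transformers. In \emph{NeurIPS}, 2025.
\bibitem{tsipory} M.~Tsipory, O.~Gaash, I.~Harel, N.~Srebro, and D.~Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.
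\bibitem{meegen} A.~van Meegen and H.~Sompolinsky. Coding schemes in neural networks learning classification tasks. \emph{Nature Communications}, 16, 2025.
\bibitem{wu} D.~Wu and M.~Mondelli. Neural collapse beyond the unconstrained features model: landscape, dynamics, and generalization in the mean-field regime. arXiv:2501.19104, 2025.
\bibitem{dkm} A.~X. Yang, M.~Robeyns, E.~Milsom, B.~Anson, N.~Schoots, and L.~Aitchison. A theory of representation learning gives a deep generalisation of kernel methods. In \emph{ICML}, 2023.
\bibitem{yanghu} G.~Yang and E.~J. Hu. Tensor programs IV: feature learning in infinite-width neural networks. In \emph{ICML}, 2021.
\end{thebibliography}

\appendix

\section{Confinement of the Training Law}\label{app:confine}

Recall $\gamma$ and $\Omega_\kappa$ from the proof of Theorem~\ref{thm:dynamics}.

\begin{lemma}\label{lem:confine}
For all $c,\varepsilon>0$ there is a $\kappa$ such that, for all large $n$, every law $\rho$ with $\KL(\rho\|\gamma)\le cn$ satisfies $\rho(\Omega_\kappa)\ge1-\varepsilon$.
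\end{lemma}
\begin{proof}
Every event $E$ satisfies the entropy inequality $\rho(E)\le(\KL(\rho\|\gamma)+\log2)/\log(1/\gamma(E))$. It therefore suffices to show that for each $a$ there is a $\kappa$ with $\gamma(\Omega_\kappa^c)\le e^{-an}$ for large $n$. For the operator norms, this is the usual Gaussian tail bound.

For the kernels we induct on $l$. Under $\gamma$, given the earlier layers, the rows of $H_l$ are independent with law $\cN(0,K_{l-1})$. For $l\ge2$, the induction hypothesis lets us restrict $K_{l-1}$ to a fixed compact set of positive definite matrices. For a unit vector $u$, the analytic function $\zeta\mapsto u\cdot\phi(K_{l-1}^{1/2}\zeta)$ is not identically zero; for $l=1$ this is Lemma~\ref{lem:indep}. It is therefore nonzero almost everywhere. By compactness,
\[
q(r)=\sup_{u,\,K_{l-1}}\Pr\big(|u\cdot\phi(h)|\le r\big)\longrightarrow0\qquad\text{as }r\to0 .
\]
If $u^\top K_lu<r^2/2$, then at least half of the rows satisfy $|u\cdot\phi(h)|\le r$. This has probability at most $2^nq(r)^{n/2}$. The map $u\mapsto(u^\top K_lu)^{1/2}$ is $\sqrt N$-Lipschitz. A union bound over a net of the sphere with mesh $r/(5\sqrt N)$, whose size does not depend on $n$, shows that $K_l\succeq(r^2/4)I$ except with probability $O_r(2^nq(r)^{n/2})$. Taking $r$ small gives any prescribed exponential rate.
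\end{proof}

\section{Proof of the One-Layer Lemma}\label{app:layer}

We prove Lemma~\ref{lem:layer}. Write $\Lambda=\Lambda_l$, $\Sigma=\Sigma_l$ and $\Delta=\Delta_l$. Let $a_1,\dots,a_N$ be the rows of $X_l$, and let $k\in\{d,N\}$ be the dimension of $\xi$. Note that $\Sigma\preceq NI$ and $\|\Sigma^{-1}\|\ge1$.

\begin{proof}[Proof of \textup{(a)}]
Choose $\xi_0$ with $\Delta(\xi_0)\le1$ and put $r=\log\Lambda$. Consider the linear system in $\xi$
\[
a_i\cdot\xi=a_i\cdot\xi_0\quad\text{if }|a_i\cdot\xi_0|\le r,\qquad\quad\sign(a_i\cdot\xi_0)\,a_i\cdot\xi\ge r\quad\text{otherwise}.
\]
It is solved by $\xi_0$, and its right-hand sides are at most $r$ in absolute value. Hoffman's bound \cite{hoffman} states that a feasible system of linear equalities and inequalities has a solution whose norm is at most a constant, depending only on the coefficient matrix, times the norm of the right-hand side. Only finitely many coefficient matrices occur here, so there is a solution $\xi_1$ with $|\xi_1|\lesssim r$.

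We have $|\phi(a_i\cdot\xi_1)-\phi(a_i\cdot\xi_0)|\le1-\tanh r\le2\Lambda^{-2}$ for all $i$. Since $\|M_l\|\lesssim\Lambda$, it follows that $\Delta\lesssim1$ on the ball of radius $1/\Lambda$ around $\xi_1$. The $\cN(0,\Sigma)$-measure of this ball is at least a constant times $\Lambda^{-k}\exp(-O(\|\Sigma^{-1}\|r^2))$. Hence
\[
B:=-\log\int e^{-\Delta}\,d\cN(0,\Sigma)\lesssim\|\Sigma^{-1}\|\log^2\Lambda .
\]
The law of $\xi$ has density $e^{B-\Delta}$ with respect to $\cN(0,\Sigma)$. Its relative entropy is therefore $B-\E_l\Delta$, and the density is at most $e^{-t}$ where $\Delta>B+t$.
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
By Markov's inequality, $\xi$ lies in a centered ball of radius $O(\log\Lambda)$ with probability at least $\frac12$. Tile $\R^k$ by cubes of side $r=r_0\Lambda^{-2}$, where $r_0\le1$ is a small constant. On each cube that meets the ball, $|\nabla V_l|\lesssim\Lambda\log\Lambda$, so the density of $\xi$ varies by a bounded factor. It thus suffices to show that, for every unit vector $u$, the mean of $(u\cdot\phi(X_l\xi))^2$ over each such cube is $\gtrsim\Lambda^{-p}$.

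The function
\[
f_u(\xi)=\big(u\cdot\phi(X_l\xi)\big)\prod_{i=1}^N\cosh(a_i\cdot\xi)
\]
lies in the span $\mathcal F$ of the finitely many distinct exponentials $e^{\omega\cdot\xi}$ with $\omega=\sum_i\pm a_i$. Give $\mathcal F$ the Euclidean norm of the coefficients. The linear map $u\mapsto f_u$ is injective, by Lemma~\ref{lem:indep} if $l=1$ and trivially otherwise. So $\|f_u\|\gtrsim1$. Translating by the corner $\xi_0$ of a cube multiplies each coefficient by $e^{\omega\cdot\xi_0}$. Since $|\xi_0|\lesssim\log\Lambda$, this gives $\|f_u(\xi_0+\cdot)\|\gtrsim\Lambda^{-p}$.

The space $\mathcal F$ is finite-dimensional and consists of analytic functions. Hence, for some $q$, taking the Taylor polynomial of degree $q$ at the origin is injective on $\mathcal F$. By Taylor's theorem and the equivalence of norms on polynomials of degree at most $q$, there is a $c>0$ with
\[
\|f(r\,\cdot)\|_{L^2([0,1]^k)}\ge\big(cr^q-O(r^{q+1})\big)\|f\|\gtrsim r^q\|f\|\qquad\text{for all }f\in\mathcal F,
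\]
provided that $r_0$ is small. So the mean of $f_u^2$ over the cube is $\gtrsim\Lambda^{-p}$. Finally, $\prod_i\cosh(a_i\cdot\xi)\lesssim\Lambda^p$ on the cube, which completes the proof.
\end{proof}

\end{document}
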